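\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}_{\geq 0}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sy}[1]{\mathsf{#1}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\dc}{\mathrm{dc}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The loss in complexity bounds from rational\\ to natural matrix interpretations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A monotone matrix interpretation which is compatible with a rewrite system bounds its derivational complexity by the growth of the values of terms. Lucas proposed to trade rational entries for bigger matrices over the naturals, and Neurauter and Middeldorp showed that this is not always possible. We determine how much of the complexity bound can be lost when it \emph{is} possible. For every rational $\alpha\geq1$ and every $k\geq\alpha$, integer or infinite, we construct a linear rewrite system of complexity $\Theta(n^\alpha)$ with an interpretation over the rationals of matching growth. Its best interpretation over the naturals, among all dimensions, has growth $\Theta(n^k)$, or exponential growth if $k=\infty$. No other value of $k$ can occur. Three string rewrite rules separate linear growth from any given integer degree, and nine separate cubic from exponential growth. For a single term rewrite rule, the coefficient $\frac12$ gives a tight $n\log n$ bound.
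\end{abstract}

\section{Introduction}

A termination proof often tells us how long computations can be. If terms are given nonnegative values which drop by a fixed amount or more at each step, then the value of a term bounds the length of its derivations. Matrix interpretations \cite{EWZ} are widely used in this way. The bound which they provide is their \emph{growth}, i.e., the largest value of a term of size at most $n$.

\begin{example}\label{ExRat}
For $k\geq1$, let $\cR_k$ be the string rewriting system (SRS)
\[
\sy f\,\sy g^k\,\sy f\to\sy f\,\sy g^{k+1}\,\sy f,\qquad
\sy z\to\sy g,\qquad \sy z\to\varepsilon .
\]
We interpret its symbols on pairs of nonnegative rationals:
\[
[\sy f](y,v)=(y+v,1),\qquad
[\sy g](y,v)=(y,\tfrac12v),\qquad
[\sy z](y,v)=(y+1,v).
\]
Since $[\sy f\sy g^i\sy f](y,v)=(y+v+2^{-i},1)$, each rule decreases the first component, and no rule increases the second. If we evaluate a word at $(0,0)$, the second component never exceeds $1$. Hence the growth is linear.
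\end{example}

Lucas \cite{Lucas} observed that rational coefficients can often be exchanged for bigger matrices over the naturals. Numbers below $1$ are then represented with the help of the nilpotent Jordan blocks $J_m$, the $m$-square matrices with ones on the superdiagonal and zeros elsewhere. His running example contains the rule $\sy{ff}\to\sy{fgf}$, where $J_2$ takes the place of $\frac12$. The idea also works for $\cR_k$.

\begin{example}\label{ExNat}
Let $J=J_{k+1}$, let $v$ range over $\N^{k+1}$, and write $e_i$ for the $i$-th unit vector. The following interpretation only has entries $0$ and $1$:
\begin{gather*}
[\sy f](y,v)=(y+v_1,e_{k+1}),\qquad [\sy g](y,v)=(y,Jv),\\
[\sy z](y,v)=(y+1,(I+J)v).
\end{gather*}
It proves termination of $\cR_k$, because $J^ke_{k+1}=e_1$ and $J^{k+1}=0$. The value of a word of length $n$ is at most $n+\sum_i\binom{m_i}{k}$, where the $m_i$ are the lengths of the factors between consecutive occurrences of $\sy f$. The value of $\sy f\sy z^n\sy f$ is $n+\binom nk$. So the growth is now $\Theta(n^k)$.
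\end{example}

Neurauter and Middeldorp \cite{NM} showed that rational numbers cannot always be removed: some term rewriting system (TRS) has a matrix interpretation over the rationals but none over the naturals. Gebhardt and Waldmann \cite{GW} investigated such hierarchies for relative termination of string rewriting. These results concern the \emph{existence} of an interpretation. Criteria for polynomial growth were developed over the naturals in \cite{MSW,Waldmann} and over the reals in \cite{NZM,MMNWZ}. They yield bounds of integer degree.

The representations in \cite{Lucas} are designed to keep the \emph{values} of the objects which they replace. This suggests a quantitative question. Suppose that the rational numbers can be removed from a termination proof. How much of its complexity bound can be kept, if matrices of any size are allowed? As far as we know, this has not been determined before. We show that every conceivable loss occurs.

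\begin{theorem}\label{ThMain}
Let $\alpha\geq1$ be rational, and let $k\in\N\cup\{\infty\}$ with $k\geq\alpha$. There is a finite linear TRS $\cR$ such that:
\begin{enumerate}
\item the derivational complexity of $\cR$ is $\Theta(n^\alpha)$, and $\cR$ is compatible with a matrix interpretation over the rationals of growth $\Theta(n^\alpha)$;
\item $\cR$ is compatible with a matrix interpretation over the naturals, and the least growth of such an interpretation, among all dimensions, is $\Theta(n^k)$ if $k<\infty$ and $2^{\Theta(n)}$ if $k=\infty$.
\end{enumerate}
We can take $\cR$ to be an SRS if $k<\infty$ and $\alpha\notin(1,2)$, and also if $k=\infty$ and $\alpha\geq3$.
\end{theorem}

Section \ref{SecGrowth} fixes the definitions and recalls why no other value of $k$ is possible. In Section \ref{SecJordan} we prove that the growth in Example \ref{ExNat} is optimal. Section \ref{SecExp} gives systems for which the loss is exponential. In Section \ref{SecFrac} we obtain tight bounds which lie strictly between two integer degrees. Rewrite systems with such complexities are known \cite{Kobayashi,Talambutsa}; our point is that a matrix interpretation can certify the bound. Section \ref{SecUnion} combines these systems to prove Theorem \ref{ThMain}, and Section \ref{SecConcl} concludes.

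\section{The growth of a matrix interpretation}\label{SecGrowth}

Signatures and TRSs are finite. A TRS is \emph{linear} if no variable occurs twice in the same side of a rule. The size $|t|$ of a term $t$ counts its function symbols and variables. The \emph{derivational complexity} $\dc_\cR(n)$ is the maximal length of a derivation from a term of size at most $n$. In an SRS all symbols are unary, and a word $w$ stands for the term $w(x)$. Vectors and matrices are compared entrywise, and $\one$ is the vector of ones.

\begin{definition}[Matrix interpretation, growth]
A \emph{matrix interpretation} $\cA$ over $\N$ or $\Q$ assigns to each $m$-ary symbol $f$ a function
\[
[f](x_1,\ldots,x_m)=F_1x_1+\cdots+F_mx_m+F_0
\]
on vectors of a fixed dimension. All entries belong to the chosen domain, and $(F_i)_{11}\geq1$ for $1\leq i\leq m$ (monotonicity).

The \emph{value} $\val(t)$ of a term is the first component of $[t]$ when all variables are $0$. We write $t\succeq u$ if $[t]\geq[u]$ for all nonnegative arguments. We say that $\cA$ is \emph{compatible} with $\cR$ if $l\succeq r$ and $\val(l)>\val(r)$ for all rules $l\to r$ of $\cR$. The \emph{growth} of $\cA$ is
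\[
\gamma_\cA(n)=\max\{\val(t)\mid |t|\leq n\}.
\]
\end{definition}

This is the usual notion of compatibility \cite{EWZ,NM}. For short, we speak of a \emph{natural} or \emph{rational interpretation of} $\cR$ when we mean a compatible one.

The relation $t\succeq u$ holds if and only if every coefficient of $[t]$ is at least the corresponding coefficient of $[u]$. It is closed under contexts and substitutions. Let $\delta>0$ be the least of the differences $\val(l)-\val(r)$. Then $t\to_\cR u$ implies $t\succeq u$ and $\val(t)\geq\val(u)+\delta$. Therefore
\begin{equation}\label{EqBound}
\delta\cdot\dc_\cR(n)\leq\gamma_\cA(n)\leq2^{O(n)}.
\end{equation}

We call an interpretation \emph{additive} if the first column of each $F_i$, $i\geq1$, is $e_1$. If we split vectors as $(y,v)$, where $y$ is the first component, this means that
\begin{equation}\label{EqAdd}
[f]((y_1,v_1),\ldots,(y_m,v_m))=
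\Bigl(\sum_iy_i+\varphi_f(v_1,\ldots,v_m),\ \psi_f(v_1,\ldots,v_m)\Bigr)
\end{equation}
for some affine maps $\varphi_f$ and $\psi_f$. All the interpretations which we construct are additive. The lower bounds hold for arbitrary natural interpretations.

For an $\N$-weighted tree automaton which is not identically zero, the largest value of a tree of size at most $n$ is either $\Theta(n^k)$ for some $k\in\N$, or $2^{\Theta(n)}$. This is \cite[Theorem 2.1]{GLN}; see \cite{JPB} for words. It has the following consequence.

\begin{proposition}\label{PropDich}
The growth of a natural interpretation of a nonempty TRS is either $\Theta(n^k)$ for some $k\in\N$, or $2^{\Theta(n)}$.
\end{proposition}

\begin{proof}
In dimension $d$, the function $\val$ is computed by an automaton with states $0,\ldots,d$ and accepting state $1$. Variables get state $0$. The transition $f(0,\ldots,0)\to0$ has weight $1$. For $i,j\geq1$, the transition $f(0,\ldots,0)\to i$ has weight $(F_0)_i$, and $f(0,\ldots,j,\ldots,0)\to i$, with $j$ in position $\ell$, has weight $(F_\ell)_{ij}$.
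\end{proof}

By (\ref{EqBound}) and Proposition \ref{PropDich}, Theorem \ref{ThMain} covers all the values of $k$ which are possible for the given $\alpha$.

\begin{remark}[Block-based interpretations]
A block $c\one\one^T+sI$ of size $b$ acts on constant tuples as multiplication by $bc+s$. Hence the monotone block-based interpretations over $\N$ of \cite{Lucas}, with the blockwise ordering, are isomorphic to ordinary natural interpretations, and our lower bounds apply to them. We do not consider the other ordering of \cite{Lucas}, which only compares sums of entries. The map $J_2$ is not monotone for it, as the vectors $e_1$ and $e_2$ show.
\end{remark}

\section{The cost of a Jordan block}\label{SecJordan}

A sequence defined by the powers of a natural matrix can only decrease from step $k$ to step $k+1$ if the matrix has a path of length $k$ which meets no loop. The two rules for $\sy z$ turn this path into growth of degree $k$.

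\begin{theorem}\label{ThPoly}
For $k\geq1$, the SRS $\cR_k$ has complexity $\Theta(n)$, a rational interpretation of dimension $2$ and growth $\Theta(n)$, and a natural interpretation of growth $\Theta(n^k)$. Every natural interpretation of $\cR_k$ satisfies $\val(\sy f\sy z^n\sy f)\geq\binom nk$ for all $n$.
\end{theorem}

\begin{proof}
The first sentence follows from Examples \ref{ExRat} and \ref{ExNat} and the derivation which erases $\sy z^n$.

Consider a natural interpretation with $[\sy f](x)=Fx+b$, $[\sy g](x)=Gx+G_0$ and $[\sy z](x)=Zx+Z_0$. Let $a$ be the first row of $F$. Then
\[
\val(\sy f\sy g^i\sy f)=aG^ib+\sum_{j<i}aG^jG_0+b_1,
\]
so the first rule gives
\begin{equation}\label{EqDrop}
aG^kb>aG^{k+1}b.
\end{equation}
The number $aG^kb$ is the sum of the weights $a_{i_0}G_{i_0i_1}\cdots G_{i_{k-1}i_k}b_{i_k}$ of all index sequences $i_0,\ldots,i_k$. Call an index $i$ \emph{looping} if $G_{ii}\neq0$, that is, if $G_{ii}\geq1$.

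Suppose that every sequence of positive weight contains a looping index. By repeating the first looping index we obtain a sequence $i_0',\ldots,i_{k+1}'$ whose weight is no smaller. This map is injective, since deleting the first looping index undoes it. Hence $aG^{k+1}b\geq aG^kb$, which contradicts (\ref{EqDrop}).

So some sequence of positive weight has no looping index. Its consecutive indices are distinct. Thus $aN^kb\geq1$, where $N$ is $G$ with its diagonal replaced by zeros. The other two rules give $Z\geq G$ and $Z\geq I$, and hence $Z\geq I+N$. We conclude that
\[
\val(\sy f\sy z^n\sy f)\geq aZ^nb\geq\binom nk aN^kb\geq\binom nk.\qedhere
\]
\end{proof}

\begin{remark}
The proof only needs $\sy z\succeq\sy g$ and $\sy z\succeq\varepsilon$, so it does not help to treat the first rule relative to the other two. It also gives growth $\Omega(n^k)$ for every rational interpretation in which no diagonal entry of $G$ lies strictly between $0$ and $1$. The gain in Example \ref{ExRat} is thus due to the numbers below $1$.
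\end{remark}

\section{From polynomial to exponential growth}\label{SecExp}

We now give two systems which have a rational interpretation of polynomial growth, and whose natural interpretations exist but are all exponential.

\subsection{A term rewriting system of linear complexity}

Let $\cR_\infty$ be the following linear TRS. Here $\sy a$ and $\sy b$ are constants, and we omit the parentheses after unary symbols.
\begin{align}
\sy h(x,\sy a)&\to x & \sy h(x,\sy a)&\to\sy h(\sy h(x,\sy b),\sy b)\label{RuA}\\
\sy h(x,\sy a)&\to\sy g\,x & \sy{f\,f}\,x&\to\sy{f\,g\,f}\,x\label{RuB}\\
\sy{c\,g\,s}\,x&\to\sy f\,x & \sy s\,x&\to x\label{RuC}\\
\sy h(\sy{s\,d}\,x,\sy a)&\to\sy{d\,s\,s}\,x & \sy d\,x&\to x\label{RuD}
\end{align}
The rules (\ref{RuA}) force a coefficient to be the identity matrix. This device is taken from \cite{NM}.

\begin{theorem}\label{ThExpTerm}
The TRS $\cR_\infty$ has complexity $\Theta(n)$ and a rational interpretation of dimension $2$ and growth $\Theta(n)$. It has natural interpretations, and all of them have growth $2^{\Theta(n)}$.
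\end{theorem}

\begin{proof}
In both domains we let $[\sy a]=(2,0)$, $[\sy b]=(0,0)$, and
\begin{gather*}
[\sy h]((y,v),(y',v'))=(y+y',v),\\
[\sy f](y,v)=(y+v,1),\qquad[\sy c](y,v)=(y+2v,1).
\end{gather*}
The other symbols map $(y,v)$ as follows:
\[
\begin{array}{c|ccc}
 & [\sy g] & [\sy s] & [\sy d]\\\hline
\Q & (y,\frac12v) & (y+1,v) & (y+1,v)\\
\N & (y,0) & (y+v+1,v) & (y+1,2v)
\end{array}
\]
In both cases $[\sy{cgs}](y,v)=(y+v+1,1)$. The two sides of the first rule in (\ref{RuD}) become $(y+4,v)$ and $(y+3,v)$ over $\Q$, and $(y+2v+4,2v)$ and $(y+2v+3,2v)$ over $\N$. Compatibility with the other rules is immediate. Over $\Q$, with all variables set to $0$, the second component never exceeds $1$, so $\val(t)\leq2|t|$. The term $\sy s^nx$ has a derivation of length $n$.

Now take any natural interpretation. Let $F,G,C,S,D$ be the matrices of $\sy f,\sy g,\sy c,\sy s,\sy d$, let $F_0$ be the constant vector of $\sy f$, and let $H$ be the matrix of the first argument of $\sy h$.

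By (\ref{RuA}), $H=I+N$ with $N\geq0$, and $H\geq H^2\geq I+2N$. Hence $H=I$. The first rule in (\ref{RuB}) then gives $G\leq I$, so $G$ is diagonal with entries $0$ and $1$. The second one gives $(FF_0)_1>(FGF_0)_1$. Thus there is an index $j$ with
\[
F_{1j}\geq1,\qquad (F_0)_j\geq1,\qquad G_{jj}=0.
\]
By (\ref{RuC}), $(CGS)_{1j}\geq1$. So $C_{1i}G_{ii}S_{ij}\geq1$ for some $i$, and necessarily $i\neq j$. Since also $S\geq I$, we get $(S^m)_{ij}\geq m$ for all $m$. Finally, (\ref{RuD}) gives $SD\geq DS^2$ and $D\geq I$. By induction, $SD^n\geq D^nS^{2^n}\geq S^{2^n}$. Therefore
\[
\val(\sy c\,\sy s\,\sy d^n\,\sy f\,x)\geq C_{1i}\,(SD^n)_{ij}\,(F_0)_j\geq2^n.\qedhere
\]
\end{proof}

\subsection{A string rewriting system of cubic complexity}

The rules (\ref{RuA}) need a binary symbol, so for strings we use another idea. Let $\cS$ be the SRS
\begin{gather}
\sy{ssb}\to\sy{bsu},\quad \sy{ttb}\to\sy{bt},\quad \sy{ub}\to\sy{bu},\quad
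\sy{tc}\to\sy{cst},\quad \sy{uc}\to\sy{cst},\label{RuPass}\\
\sy{st}\to\sy{ts},\quad \sy{us}\to\sy{su},\quad
\sy s\to\varepsilon,\quad \sy t\to\varepsilon.\label{RuSwap}
\end{gather}
We view $\sy s,\sy t,\sy u$ as tokens which travel to the right. A block $\sy b^j\sy c$ lets through a fraction $1-2^{-j}$ of the tokens $\sy s$ and a fraction $2^{-j}$ of the tokens $\sy t$. Each token which gets through becomes $\sy{st}$. The two fractions add up to exactly $1$. We will see that a natural interpretation must allow for a larger sum.

\begin{theorem}\label{ThExpString}
The SRS $\cS$ has complexity $\Theta(n^3)$ and a rational interpretation of growth $\Theta(n^3)$. It has natural interpretations, and all of them have growth $2^{\Theta(n)}$.
\end{theorem}

\begin{proof}
\emph{The interpretations.} We index rows and columns by $\sy s,\sy t,\sy u$, in this order, and put
\[
M_{\sy b}=\begin{pmatrix}\frac12&0&\frac12\\0&\frac12&0\\0&0&1\end{pmatrix},\quad
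M_{\sy c}=\begin{pmatrix}0&0&0\\1&1&0\\1&1&0\end{pmatrix},\quad
W=\begin{pmatrix}0&1&0\\0&0&0\\1&0&0\end{pmatrix}.
\]
Each rule in (\ref{RuPass}) has the form $l\sigma\to\sigma r$, where $\sigma\in\{\sy b,\sy c\}$ and each of $l,r$ consists of one or two tokens. The vectors $\lambda$ and $\rho$ which count the tokens of $l$ and $r$ satisfy
\begin{equation}\label{EqFlow}
M_\sigma^T\lambda\geq\rho.
\end{equation}
We write vectors of dimension $13$ as $(y,v,P)$, where $v$ has three entries and $P$ is a $3$-square matrix. Let $|P|$ be the sum of the entries of $P$. For tokens $i$ and for $\sigma\in\{\sy b,\sy c\}$, define
\begin{align*}
[i](y,v,P)&=\bigl(y+v_i+1,\ v+(P+P^T+W)e_i,\ P\bigr),\\
[\sigma](y,v,P)&=\bigl(y,\ M_\sigma v+3(|P|+1)\one,\ M_\sigma(P+\one\one^T)M_\sigma^T\bigr).
\end{align*}
For a word $ji$ of two tokens, the first component is
\[
y+v_i+v_j+2+(P+P^T)_{ji}+W_{ji},
\]
and the other components are symmetric in $i$ and $j$. This gives compatibility with the two exchange rules in (\ref{RuSwap}). The two erasing rules are clear.

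Now consider a rule $l\sigma\to\sigma r$, and let $M=M_\sigma$. The third components of its two sides are equal. Both second components contain the summand $Mv+3(|P|+1)\one$. What remains is at least $M(P+P^T+2\cdot\one\one^T)M^T\lambda$ on the left, and is $M(P+P^T+W)\rho$ on the right. By (\ref{EqFlow}), the former dominates the latter. The first component is at least
\[
y+\lambda^TMv+3(|P|+1)+1\geq y+\rho^Tv+3|P|+4
\]
on the left, and at most $y+\rho^Tv+2|P|+3$ on the right. So the interpretation is compatible with $\cS$. Replacing each $\frac12$ by $1$ preserves (\ref{EqFlow}) and gives a natural interpretation of $\cS$.

\emph{Growth and complexity.} For $v\geq0$, neither $M_{\sy b}$ nor $M_{\sy c}$ increases $\max(v_{\sy s}+v_{\sy t},v_{\sy u})$. Hence every product $\Pi$ of these two matrices has entries at most $1$. Evaluate a word of length at most $n$ at $0$ in the rational interpretation. Then $P$ is a sum of at most $n$ matrices $\Pi\one\one^T\Pi^T$, so its entries are $O(n)$. Next, $v$ is a sum of at most $n$ vectors $\Pi v'$, where $v'$ has entries $O(n)$. So the entries of $v$ are $O(n^2)$, and $y=O(n^3)$. Conversely, the derivation
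\[
\sy t^n\sy c\to^*\sy c(\sy{st})^n\to^*\sy c\,\sy t^n\sy s^n\to^*\sy c\,\sy t^n
\]
has at least $n^2/2$ steps. Thus $\sy t^n\sy c^n$ has a derivation of length at least $n^3/2$.

\emph{The lower bound.} Take any natural interpretation of $\cS$. The coefficients of $[\sy b^n]$, for $n\in\N$, form an infinite sequence of tuples of naturals. By Dickson's lemma there are $i<j$ with $\sy b^j\succeq\sy b^i$. Define $\eta>0$ by $2\eta=2^{-i}-2^{-j}$.

For all $p,q\in\N$ we have $\sy s^{2p}\sy u^q\sy b\to^*\sy b(\sy{su})^p\sy u^q\to^*\sy b\,\sy s^p\sy u^{p+q}$. Let $m$ be a multiple of $2^j$, and put $m'=(1-2^{-j})m$. Then
\begin{align*}
(\sy{st})^m\sy b^j\sy c
&\to^*\sy t^m\sy s^m\sy b^j\sy c
\to^*\sy t^m\sy b^j\sy s^{m-m'}\sy u^{m'}\sy c
\to^*\sy t^m\sy b^j\sy c(\sy{st})^{m'}\\
&\succeq\sy t^m\sy b^i\sy c(\sy{st})^{m'}
\to^*\sy b^i\sy t^{m/2^i}\sy c(\sy{st})^{m'}
\to^*\sy b^i\sy c(\sy{st})^{(1+2\eta)m}.
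\end{align*}
If $m$ is not a multiple of $2^j$, we first erase fewer than $2^j$ factors $\sy{st}$. Choose $m_0\geq1$ such that $(1+2\eta)(m-2^j)\geq(1+\eta)m$ for all $m\geq m_0$. Passing through $n$ blocks, we obtain
\[
(\sy{st})^{m_0}(\sy b^j\sy c)^n\succeq(\sy b^i\sy c)^n(\sy{st})^m
\qquad\text{for some }m\geq(1+\eta)^n.
\]
The word on the right admits $2m$ erasing steps, so its value is at least $2m$. The word on the left has length $O(n)$.
\end{proof}

Restrictions on how the values of $\sy b^n$ can decrease over the naturals were used before, in \cite{YAH}, to exclude termination proofs for an encoding of the Collatz problem.

\section{Bounds between two integer degrees}\label{SecFrac}

In this section we show that Proposition \ref{PropDich} fails over the rationals, even for interpretations whose bound is tight. For integers $2\leq p\leq q$ we write
\[
\theta=\theta(p,q)=1-\frac{\log p}{\log q},\qquad\text{so that } q/p=q^\theta.
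\]
Taking powers of $2$ for $p$ and $q$, we obtain every rational number in $[0,1)$.

\subsection{A single term rewrite rule}

Let $\cT_{p,q}$ consist of the rule
\[
\sy s^p(\sy f(x_1,\ldots,x_q))\to\sy f(\sy s(x_1),\ldots,\sy s(x_q)).
\]

\begin{theorem}\label{ThOneRule}
The complexity of $\cT_{p,q}$ is $\Theta(n\log n)$ if $p=q$, and $\Theta(n^{1+\theta})$ if $p<q$. It has a rational interpretation of dimension $2$ whose growth is of the same order. The least growth of a natural interpretation is $\Theta(n^2)$.
\end{theorem}

\begin{proof}
Let $[\sy s](y,v)=(y+v,v)$ and
\[
[\sy f]((y_1,v_1),\ldots,(y_q,v_q))=\Bigl(\sum_iy_i,\ 1+\frac1p\sum_iv_i\Bigr).
\]
The rule decreases the first component by $p$ and keeps the second.

Say that an occurrence of $\sy f$ has depth $\ell$ if there are $\ell$ occurrences of $\sy f$ strictly above it. With all variables set to $0$, the second component of a term is the sum of $p^{-\ell}$ over the occurrences of $\sy f$. At most $q^\ell$ of them have depth $\ell$. In a term of size at most $q^L$, those of depth at least $L$ contribute at most $(q/p)^L$ in total. Each occurrence of $\sy s$ adds the second component of its argument to the value. Hence
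\[
\gamma(q^L)\leq q^L\sum_{\ell\leq L}(q/p)^\ell.
\]
Conversely, let $t_L$ be the complete $q$-ary term with $L$ levels of $\sy f$ and variables as leaves. Let $N$ be a multiple of $p^L$ between $q^L$ and $2q^L$. Rewrite $\sy s^N(t_L)$ from the root downwards. Each occurrence of $\sy f$ of depth $\ell$ receives $N/p^\ell$ symbols $\sy s$ and is used in $N/p^{\ell+1}$ steps. Hence
\[
\dc(4q^L)\geq\frac{q^L}{p}\sum_{\ell<L}(q/p)^\ell.
\]
Both sums are $\Theta(L)$ if $p=q$, and $\Theta(q^{L\theta})$ if $p<q$. With (\ref{EqBound}), this proves the first two claims.

Replacing $\frac1p$ by $1$ gives a natural interpretation of growth $O(n^2)$. Since the complexity is not $O(n)$, Proposition \ref{PropDich} shows that this is optimal.
\end{proof}

\begin{example}
The coefficient $\frac12$ proves the tight bound $O(n\log n)$ for the rule $\sy s(\sy s(\sy f(x,y)))\to\sy f(\sy s(x),\sy s(y))$. If $\sy f$ is ternary instead, the same coefficient proves the tight bound $O(n^{2-\log_32})$.
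\end{example}

\subsection{From rational matrices to string rewriting systems}

For larger exponents we use a general construction. Let $(M_\sigma)_{\sigma\in\Sigma}$ be a finite nonempty family of $d$-square matrices over $\Q$. Write $M_u$ for the product along a word $u$. Define vectors $V(w)$ by
\[
V(\varepsilon)=0,\qquad V(\sigma w)=\one+M_\sigma V(w).
\]
Thus $V(w)$ is the sum of $M_u\one$ over the prefixes $u\neq w$ of $w$. Let $\tau(n)$ be the largest entry of $V(w)$ over all words $w$ of length at most $n$.

\begin{definition}[Levels]
The family \emph{has $m$ levels} if the indices $1,\ldots,d$ can be partitioned into levels $1,\ldots,m$ as follows. In each row of level $\ell$ of each $M_\sigma$, the entries in columns of level $\ell$ add up to at most $1$, those in columns of level $\ell+1$ add up to at most $1$, and all other entries are $0$.
\end{definition}

The following system multiplies by a fraction by holding tokens back until enough of them have arrived. This is the principle of Engel's probabilistic abacus \cite{Engel}. Let $K$ be a common denominator of all entries. The SRS $\cC$ has tokens $\sy s_1,\ldots,\sy s_d$ and letters $\sigma_r$, for $\sigma\in\Sigma$ and $r\in\{0,\ldots,K-1\}^d$. Its rules are
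\begin{align*}
\sy s_i\,\sigma_r&\to\sigma_{r+e_i} &&\text{if }r_i<K-1,\\
\sy s_i\,\sigma_r&\to\sigma_{r-(K-1)e_i}\,\sy s_1^{K(M_\sigma)_{i1}}\cdots\sy s_d^{K(M_\sigma)_{id}} &&\text{if }r_i=K-1.
\end{align*}

\begin{theorem}\label{ThRealize}
Suppose that $\tau(n)=\Theta(n^\beta)$. Then $\cC$ has complexity $\Theta(n^{\beta+1})$ and a rational interpretation of growth $\Theta(n^{\beta+1})$. If the family has $m$ levels, then $\cC$ also has a natural interpretation of growth $O(n^{m+1})$.
\end{theorem}

\begin{proof}
Define
\[
[\sy s_i](y,v)=(y+v_i,v),\qquad
[\sigma_r](y,v)=(y+r^TM_\sigma v,\ \one+M_\sigma v).
\]
In both kinds of rule, the right-hand side maps $(y,v)$ to
\[
(y+(r+e_i)^TM_\sigma v,\ \one+M_\sigma v),
\]
and the left-hand side gives the same vector plus $e_1$. Since the interpretation is additive, every rewrite step decreases the value by \emph{exactly} $1$.

The second component of a word, evaluated at $0$, is $V(w)$, where $w\in\Sigma^*$ is obtained by dropping the tokens and the subscripts. In a word with at most $n$ letters $\sigma_r$, each token therefore contributes at most $\tau(n)$ to the value, and each $\sigma_r$ at most $dK\tau(n)$. So the growth is $O(n\tau(n))$.

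Choose $w$ of length at most $n$ and $i$ with $V(w)_i=\tau(n)$. Give the letters of $w$ the subscript $0$ and put $(dK+1)n$ tokens $\sy s_i$ in front. This word has length $O(n)$ and value $(dK+1)n\tau(n)$. In any of its normal forms, all tokens are at the right end, where they contribute $0$. So the normal form has value at most $dKn\tau(n)$, and the derivation has at least $n\tau(n)$ steps. This proves the first claim.

Now let $L$ be the $d\times m$ matrix with $L_{i\ell}=1$ if $i$ has level $\ell$, and $L_{i\ell}=0$ otherwise. Put $N=I+J_m$. The condition on levels says that $M_\sigma L\leq LN$. For $v\in\N^m$, define
\[
[\sy s_i](y,v)=(y+(Lv)_i,v),\qquad
[\sigma_r](y,v)=(y+r^TLNv,\ \one+Nv).
\]
Both sides of a rule have second component $\one+Nv$. The first component is $y+1+(r+e_i)^TLNv$ on the left, and at most $y+(r+e_i)^TLNv$ on the right. The entries of $N^n$ are $O(n^{m-1})$. Hence, on words of length $n$, the entries of $v$ are $O(n^m)$ and the value is $O(n^{m+1})$.
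\end{proof}

It remains to find suitable matrices. Matrix products with fractional polynomial growth were found by Protasov and Jungers \cite{PJ} and by Varney and Morris \cite{VM}. Colbrook and Stepaniants \cite{CS} obtain every nonnegative rational exponent from a pair of dyadic matrices, by separating runs of one matrix with the other. The pair below works in the same way. It races two geometric sequences against each other, as is customary for probabilistic automata \cite{Freivalds}. We give a full proof, because we need nonnegative entries and a bound on the number of levels.

\begin{proposition}\label{PropMatrices}
For all integers $2\leq p<q$ and $j\geq1$, there is a pair of matrices over $\Q$ with $j+1$ levels and $\tau(n)=\Theta(n^{j+\theta})$.
\end{proposition}

\begin{proof}
The indices are $U,X_1,X_2,Y_1,Y_2,C_1,\ldots,C_j$. We write $i\xrightarrow{x}i'$ for an entry $x$ in row $i$ and column $i'$, and we omit $x$ if it is $1$. The nonzero entries are:
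\begin{align*}
M_{\sy a}:\quad
&U\to U,\quad X_1\xrightarrow{1-2/q}U,\quad X_2\xrightarrow{1-1/q}U,\\
&X_1\xrightarrow{1/q}X_1,\quad X_1\xrightarrow{1/q}X_2,\quad X_2\xrightarrow{1/q}X_2,\\
&Y_1\xrightarrow{1/p}Y_1,\quad Y_1\xrightarrow{1/p}Y_2,\quad Y_2\xrightarrow{1/p}Y_2;\\
M_{\sy c}:\quad
&U\to X_1,\quad U\to Y_1,\quad Y_1\to C_1,\quad Y_2\to C_1;\\
\text{both}:\quad
&C_\ell\to C_\ell\ \ (\ell\leq j),\quad C_\ell\to C_{\ell+1}\ \ (\ell<j).
\end{align*}
The levels are $\{U,X_1,X_2\}$, $\{Y_1,Y_2,C_1\}$, $\{C_2\},\ldots,\{C_j\}$.

Fix a starting index $i$. We call the entries of the row vector $e_i^TM_u$ the \emph{masses} after reading $u$. The total mass on level $1$ is preserved by $\sy a$ and is not increased by $\sy c$. The total mass on $Y_1,Y_2$ is not increased by $\sy a$, and $\sy c$ replaces it by the mass on $U$. So both totals are always at most $1$.

Let $u$ have length at most $n$. Let $m_r$ be the mass on $U$ just before the $r$-th $\sy c$ of $u$. Just after this letter, $X_1$ and $Y_1$ have mass $m_r$, while $U$, $X_2$ and $Y_2$ have mass $0$. Suppose that $k_r-1$ letters $\sy a$ and another $\sy c$ follow. Just before that $\sy c$, the total mass is $m_rk_rq^{1-k_r}$ on $X_1,X_2$, and $m_rk_rp^{1-k_r}$ on $Y_1,Y_2$. The latter amount is then added to $C_1$, and
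\begin{equation}\label{EqLoss}
m_r-m_{r+1}=m_rk_rq^{1-k_r}.
\end{equation}
We have $p=q^{1-\theta}$. By H\"older's inequality and (\ref{EqLoss}),
\[
\sum_rm_rk_rp^{1-k_r}\leq
\Bigl(\sum_rm_rk_rq^{1-k_r}\Bigr)^{1-\theta}\Bigl(\sum_rm_rk_r\Bigr)^{\theta}\leq n^\theta.
\]
Before the second $\sy c$, the mass on $C_1$ is at most $1$. So it never exceeds $1+n^\theta$. By induction on $\ell$, the mass on $C_\ell$ is $O(n^{\ell-1+\theta})$. Summing over prefixes, we get $\tau(n)=O(n^{j+\theta})$.

For the lower bound, let $k$ be large, $n=q^k$, and $R=\lfloor q^{k-1}/(2k)\rfloor$. Start at $U$ and read $u=(\sy c\,\sy a^{k-1})^R\sy c$, which has length at most $n$. By (\ref{EqLoss}), all $m_r$ are at least $\frac12$. So the mass on $C_1$ after $u$ is at least $\frac12Rkp^{1-k}=\Omega(n^\theta)$. For $n\leq n'<2n$, the mass on $C_j$ after $u\,\sy a^{n'}$ is at least $\binom n{j-1}$ times this amount. Hence $V(u\,\sy a^{2n})_U=\Omega(n^{j+\theta})$. This bounds $\tau(3q^k)$ from below for all large $k$, and $\tau$ is nondecreasing.
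\end{proof}

\begin{remark}
For $j=1$, the proof shows that the largest entry of a product of $n$ of these nonnegative matrices is $\Theta(n^\theta)$, with $0<\theta<1$. This contradicts Theorem 3 in the arXiv version of \cite{Bui}, according to which the exponent is always an integer for nonnegative matrices. The proof of the lower bound given there adds up paths which belong to different products.
\end{remark}

\section{Combining the systems}\label{SecUnion}

Call a linear TRS \emph{balanced} if the two sides of each rule contain the same variables and have the same variable as their leftmost leaf. All the systems above are balanced.

\begin{proposition}\label{PropUnion}
Let $\cR$ and $\cR'$ be balanced TRSs over disjoint signatures, with additive interpretations $\cA$ and $\cA'$ over the same domain. Then $\cR\cup\cR'$ has an interpretation over this domain. If $\beta\geq1$ and both $\gamma_\cA$ and $\gamma_{\cA'}$ are $O(n^\beta)$, then this interpretation has growth $O(n^\beta)$.
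\end{proposition}

\begin{proof}
Let $E=e_1e_1^T$. Extend $\cA$ to the symbols of $\cR'$ by
\[
[f](x_1,\ldots,x_m)=x_1+Ex_2+\cdots+Ex_m,
\]
where constants are interpreted as $0$. The extension is additive. Both sides of a rule of $\cR'$ become $x+E\sum_{x'\neq x}x'$, where $x$ is the leftmost variable and $x'$ ranges over the other variables of the rule. So they have the same interpretation.

By additivity, $F_iE=E$ for every coefficient matrix $F_i$. Set all variables to $0$. By induction, for each term $t$ there are terms $t_0,\ldots,t_r$ over the signature of $\cR$, of total size at most $|t|$, such that
\[
[t]=[t_0]+E([t_1]+\cdots+[t_r]).
\]
They are obtained by deleting the symbols of $\cR'$: the first argument takes the place of the symbol, the other arguments are split off, and constants become variables. Hence $\val(t)\leq\sum_i\gamma_\cA(|t_i|)$. This is $O(|t|^\beta)$ if $\gamma_\cA(n)=O(n^\beta)$ and $\beta\geq1$.

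Extend $\cA'$ in the same way. Write the two extensions as in (\ref{EqAdd}), with maps $\varphi_f,\psi_f$ and $\varphi'_f,\psi'_f$. On vectors $(y,v,v')$, interpret $f$ by $(\sum_iy_i+\varphi_f+\varphi'_f,\ \psi_f,\ \psi'_f)$. Each rule is oriented by one extension and has equal sides in the other, so the result is compatible with $\cR\cup\cR'$. The value of a term is the sum of its values in the two extensions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThMain}]
For $\alpha=1$, take $\cR_k$ and apply Theorem \ref{ThPoly} or Theorem \ref{ThExpTerm}. For $\alpha>1$, we first choose a system $\cB$.
\begin{itemize}
\item If $1<\alpha<2$, let $\cB=\cT_{p,q}$, where $\theta(p,q)=\alpha-1$.
\item If $\alpha\geq2$ is an integer, let $\cB$ be the SRS $\cC$ for the single matrix $I+J_{\alpha-1}$. This matrix has $\alpha-1$ levels, and $\tau(n)=\Theta(n^{\alpha-1})$.
\item Otherwise $\alpha=j+1+\theta(p,q)$ with $j\geq1$ and $p<q$. Let $\cB$ be the SRS $\cC$ for the matrices of Proposition \ref{PropMatrices}.
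\end{itemize}
By Theorems \ref{ThOneRule} and \ref{ThRealize}, $\cB$ has complexity $\Theta(n^\alpha)$, a rational interpretation of growth $O(n^\alpha)$, and a natural interpretation of growth $O(n^{\lceil\alpha\rceil})$. Both interpretations are additive.

Let $\cR$ be the disjoint union of $\cB$ and $\cR_k$. If $k=\infty$ and $\alpha\geq3$, use $\cS$ in place of $\cR_\infty$. Then $\cR$ is linear, and it is an SRS in the stated cases.

By Proposition \ref{PropUnion}, $\cR$ has a rational interpretation of growth $O(n^\alpha)$. Since $\dc_\cR\geq\dc_\cB$, item 1 follows from (\ref{EqBound}). By the same proposition, $\cR$ has a natural interpretation, whose growth is $O(n^k)$ if $k<\infty$. Every natural interpretation of $\cR$ restricts to one of $\cR_k$ or of $\cS$. So Theorems \ref{ThPoly}, \ref{ThExpTerm} and \ref{ThExpString} give the lower bound in item 2.
\end{proof}

The proof applies without change to all exponents $\alpha=j+\theta(p,q)$ with $j\geq1$ an integer, including the irrational ones.

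\section{Conclusions}\label{SecConcl}

We asked how much of a complexity bound can be kept when rational numbers are exchanged for bigger matrices over the naturals. In general, only the exponential bound which every matrix interpretation provides can be kept. A linear bound can turn into a polynomial of any integer degree, and the Jordan blocks suggested in \cite{Lucas} are optimal for the systems which witness this (Theorem \ref{ThPoly}). A polynomial bound can also turn into an exponential one (Theorems \ref{ThExpTerm} and \ref{ThExpString}). Rational interpretations can moreover prove tight bounds $n\log n$ and $n^\alpha$, for every rational $\alpha\geq1$. Criteria which return an integer degree cannot exploit this, so it may be worthwhile to develop finer ones for complexity tools.

Our lower bounds concern natural matrix interpretations applied directly to the given system. They say nothing about other techniques, or about transforming the system first. For strings, we have not settled the cases $1<\alpha<2$ with $k$ finite, and $\alpha<3$ with $k=\infty$. In particular, we do not know whether an SRS with a rational interpretation of linear growth always has a natural interpretation of polynomial growth.

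\end{document}
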